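# A Short Proof of the Continuous-Time Limit of Riemannian Denoising Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Liu, Zhang, Schütte and Li that the centered training loss of a Riemannian denoising diffusion probabilistic model converges to the score-matching loss plus an explicit constant. The original argument expands the projection step to third order and cancels curvature terms in coordinates. We replace this computation by the trapezoidal rule, which shows that the tangential parts of a chord at its two ends have the same squared length up to a fifth-order error. The loss can then be computed as in Euclidean space. The same rule also gives the convergence of the forward chain. The theorem is obtained under its original hypotheses, including a continuous noise schedule and a $C^1$ score model.

## 1. Introduction

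Diffusion models are usually trained in one of two ways: by minimizing a variational bound for a Markov chain, as in Denoising Diffusion Probabilistic Models (DDPMs; [5]), or by matching the score of a diffusion process [8, 14]. In Euclidean space, Huang, Lim and Courville [7] showed that the discrete variational bound converges to a score-matching objective as the step size tends to zero.

Both approaches have been carried over to manifolds. Continuous-time models were developed in [3, 6]. Liu, Zhang, Schütte and Li [10] introduced Riemannian DDPMs (RDDPMs), whose chains take a tangential Gaussian step and then return to the manifold along a normal direction, as in constrained sampling [2, 16]. A loss of the same form has since been used for projection-free models [9]. The main theorem of [10] identifies the continuous-time limit of the RDDPM loss.

The only proof of this theorem that we know is the one in [10, Appendix A]. It computes two derivatives of the Lagrange multiplier, expands the step to third order, and expands the tangent projector to second order. Two terms that are quartic in the noise then appear, and an index calculation shows that they cancel. Convergence of the forward chain is quoted from [2].

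In this work, we derive the theorem from the trapezoidal rule. The simplifications are as follows.

- The Lagrange multiplier is never differentiated. We use only the tangential part of a step, which is explicit, and a bound on the length of the step.
- No curvature term is computed. A one-line factorization takes the place of the cancellation in [10].
- The required convergence of the forward chain follows in a few lines from the same estimates, so no result of [2] or [10] is used.

The ingredients are classical. The trapezoidal rule acts here as a discrete Stratonovich chain rule. Our chord estimate amounts to the local energy error of a force-free step of the RATTLE integrator [4, Section VII.1]; on spheres this error vanishes [13, Proposition 1]. The expansion of the loss follows the pattern of the Euclidean case [7]. The final integration by parts goes back to [8] and is also the last step in [10]. For the forward chain we use the usual comparison with the backward equation [15]; see [12] for related limit theorems on manifolds. Our contribution is to combine these into a short proof.

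## 2. Background

### 2.1. Riemannian submanifolds.

Let $1\le d<n$, and let $\xi:\mathbb R^n\to\mathbb R^{n-d}$ be smooth. As in [10], suppose that $\mathcal M=\xi^{-1}(0)$ is non-empty, compact and connected, and that $\nabla\xi\in\mathbb R^{n\times(n-d)}$ has full rank on $\mathcal M$. We give $\mathcal M$ the induced metric and write $\sigma_{\mathcal M}$ for its volume measure. The orthogonal projector $P(x)$ onto $T_x\mathcal M$ is smooth in $x$ and satisfies $P(x)\nabla\xi(x)=0$.

We extend a function $f$ on $\mathcal M$ to $\mathbb R^n$ as $\chi\cdot(f\circ\pi)$. Here $\pi$ is the nearest-point map of a tubular neighborhood, and $\chi$ is a smooth cutoff, compactly supported in that neighborhood and equal to one near $\mathcal M$. This extension increases each $C^m$ norm by at most a constant factor. Since $D\pi=P$ on $\mathcal M$, it satisfies

$$\nabla f=\nabla_{\mathcal M}f\quad\text{on }\mathcal M. \tag{2.1}$$

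Vector fields are extended componentwise. For a tangent field $u$ with Jacobian matrix $Du$, we have $\operatorname{div}_{\mathcal M}u=\operatorname{tr}(P\,Du)$. Also, $\Delta_{\mathcal M}=\operatorname{div}_{\mathcal M}\nabla_{\mathcal M}$.

### 2.2. Diffusions on compact manifolds.

Fix a smooth map $b:\mathbb R^n\to\mathbb R^n$, and set $\mathcal L=Pb\cdot\nabla_{\mathcal M}+\frac12\Delta_{\mathcal M}$. We use two textbook facts about the heat equation on a compact manifold (see [1, Chapter 2]).

First, for smooth $f$, the function $\psi(x,\tau)=e^{\tau\mathcal L}f(x)$ is smooth on $\mathcal M\times[0,\infty)$ and solves $\partial_\tau\psi=\mathcal L\psi$.

Second, for $\tau>0$ the operator $e^{\tau\mathcal L}$ has a smooth kernel $\kappa_\tau(x,y)$, which is positive by the strong maximum principle. For $\tau$ in a bounded range,

$$\sup_{x\in\mathcal M}\int_{\mathcal M}|\nabla_{\mathcal M,y}\,\kappa_\tau(x,y)|\,d\sigma_{\mathcal M}(y)\le C\tau^{-1/2}. \tag{2.2}$$

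Indeed, by [1, Theorem 2.30], $\kappa_\tau$ equals $\tau^{-d/2}e^{-\operatorname{dist}(x,y)^2/(2\tau)}$ times a smooth amplitude supported near the diagonal, plus a remainder bounded in $C^1$. Differentiating and integrating gives (2.2). We need this bound only to justify one use of Fubini's theorem.

## 3. Model

This section recalls the objects of [10, Section 3] that enter the theorem.

### 3.1. Projection scheme.

Given $x\in\mathcal M$, $\sigma>0$ and $v\in T_x\mathcal M$, put $w=\sigma^2b(x)+\sigma v$. A deterministic solver looks for $c\in\mathbb R^{n-d}$ such that

$$y=x+w+\nabla\xi(x)c\in\mathcal M. \tag{3.1}$$

One step of the scheme draws $v$ from the standard Gaussian law on $T_x\mathcal M$, conditioned on the success of the solver, and moves to $y$. We write $\mathbb E_x$ for the expectation over this step and $\delta=y-x$ for its increment. Applying $P(x)$ to (3.1) gives

$$P(x)\delta=\sigma v+\sigma^2(Pb)(x). \tag{3.2}$$

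As in [10], the solver is understood to return the nearby root when $w$ is small. All we use is that there are $r,K>0$, independent of $x$, such that

$$|w|\le r\quad\Longrightarrow\quad\text{the solver succeeds and }|\delta|\le K|w|. \tag{3.3}$$

Taking $K\ge\operatorname{diam}(\mathcal M)/r$, we have $|\delta|\le K|w|$ for every successful step.

**Remark 3.1.** Condition (3.3) makes explicit a convention of [10], whose proof works with the smooth branch of roots through $c=0$. Without such a convention, a chain on a sphere could jump close to the antipode at every step.

The condition holds for the solver used in [10], namely Newton's method started at $c=0$. To see this, let $\Phi(c)=\xi(x+w+\nabla\xi(x)c)$. The Newton–Kantorovich theorem [11] states that the iterates converge to a root with $|c|\le2\eta$, provided that $|\Phi'(0)^{-1}\Phi(0)|\le\eta$, $\|\Phi'(0)^{-1}\|\le B$, $\Phi'$ is $\Lambda$-Lipschitz near $\{|c|\le2\eta\}$, and $B\Lambda\eta\le\frac12$. For small $w$, compactness and the rank assumption give uniform constants $B,\Lambda$ and $\eta=O(|w|)$.

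### 3.2. Forward process.

The initial state $x^{(0)}$ has the data density $q_0$. For $k=0,\dots,N-1$, the state $x^{(k+1)}$ is obtained from $x^{(k)}$ by one step of the scheme, with size $\sigma_k$ and tangent vector $v^{(k)}$. We denote the law of this chain by $\mathbb Q^{(N)}$.

### 3.3. Training objective.

The reverse chain uses step sizes $\beta_{k+1}$ and drifts $s^{(k+1),\theta}-b$. The loss obtained in [10] from the variational bound is

$$\mathrm{Loss}^{(N)}(\theta)=\frac12\,\mathbb E_{\mathbb Q^{(N)}}\sum_{k=0}^{N-1}|G_k|^2, \tag{3.4}$$

where

$$G_k=\frac1{\beta_{k+1}}P(x^{(k+1)})\Big(x^{(k)}-x^{(k+1)}-\beta_{k+1}^2\big(s^{(k+1),\theta}-b\big)(x^{(k+1)})\Big). \tag{3.5}$$

## 4. Theoretical results

Fix $T>0$ and a continuous function $g:[0,T]\to(0,\infty)$. Let $\mathbb Q$ be the law of the diffusion

$$dX_t=g^2(t)P(X_t)b(X_t)\,dt+g(t)\,dW_t^{\mathcal M},\qquad X_0\sim q_0, \tag{4.1}$$

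where $W^{\mathcal M}$ denotes Brownian motion on $\mathcal M$. Equivalently, $X_t$ is the diffusion with generator $\mathcal L$, observed at time $\tau(t)=\int_0^tg^2$. Its density $p(\cdot,t)$ is therefore smooth and positive for $t>0$. Since $\tau(t)\ge t\min g^2$, the bound (2.2) gives

$$\mathbb E_{\mathbb Q}\big|\nabla_{\mathcal M}\log p(X_t,t)\big|=\int_{\mathcal M}|\nabla_{\mathcal M}p(\cdot,t)|\,d\sigma_{\mathcal M}\le Ct^{-1/2}. \tag{4.2}$$

**Theorem 4.1** (Liu, Zhang, Schütte and Li [10]). *Put $h=T/N$ and $t_k=kh$. For $0\le k<N$, let $\sigma_k=\beta_{k+1}=\sqrt h\,g(t_k)$ and $s^{(k+1),\theta}=s_\theta(\cdot,t_{k+1})$ on $\mathcal M$, where $s_\theta:\mathbb R^n\times[0,T]\to\mathbb R^n$ is of class $C^1$. Then*

$$
\begin{aligned}
&\lim_{N\to\infty}\Big(\mathrm{Loss}^{(N)}(\theta)-\frac12\,\mathbb E_{\mathbb Q^{(N)}}\sum_{k=0}^{N-1}|v^{(k)}|^2\Big)\\
&\quad=\mathbb E_{\mathbb Q}\int_0^T\Big[\frac12\big|Ps_\theta-\nabla_{\mathcal M}\log p\big|^2+\Big(Pb-\frac12\nabla_{\mathcal M}\log p\Big)\cdot\nabla_{\mathcal M}\log p\Big](X_t,t)\,g^2(t)\,dt .
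\end{aligned}
\tag{4.3}
$$

In [10] the two terms in the bracket are integrated in time separately. The two forms agree whenever those separate integrals converge. We keep the terms together because their sum is absolutely integrable for every $q_0$.

Appendix A contains the proof.

## 5. Conclusion

The geometry of $\mathcal M$ enters the limit of the RDDPM loss through a single estimate, the trapezoidal rule along a chord. Applied to the coordinate functions, it shows that moving the projector from one end of a step to the other costs $O(h^{3/2})$ per step. Applied to solutions of the heat equation, it identifies the limit of the forward chain. The rest of the proof is the Euclidean calculation.

## Appendix A. Proofs of the continuous-time limit

We first prove the theorem and then the three lemmas it uses. All error terms are uniform in the base point and in the time parameter.

**Proof of Theorem 4.1.** On $\mathcal M\times[0,T]$, define

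$$u=P(s_\theta-b),\qquad F=\tfrac12|Ps_\theta|^2+\operatorname{div}_{\mathcal M}u .$$

The field $u$ is tangent and $C^1$, and $F$ is continuous.

Fix $k$. Write $x,y,v,\sigma$ for $x^{(k)},x^{(k+1)},v^{(k)},\sigma_k$, and suppress the time argument $t_{k+1}$. By (3.5), $-G_k=\sigma^{-1}P(y)\delta+\sigma u(y)$. Since $u(y)$ is tangent at $y$,

$$|G_k|^2=\sigma^{-2}|P(y)\delta|^2+2\,\delta\cdot u(y)+\sigma^2|u(y)|^2 .$$

By Lemma A.1, replacing $P(y)$ by $P(x)$ in the first term costs $O(\sigma^{-2}|\delta|^5)$. By (3.2), that term then equals $|v+\sigma(Pb)(x)|^2$. Lemma A.2 therefore gives

$$
\begin{aligned}
\mathbb E_x\big[\sigma^{-2}|P(y)\delta|^2\big]&=\mathbb E_x|v|^2+\sigma^2|Pb|^2(x)+O(\sigma^3),\\
\mathbb E_x\big[2\,\delta\cdot u(y)\big]&=2\sigma^2\big(Pb\cdot u+\operatorname{div}_{\mathcal M}u\big)(x)+o(\sigma^2),\\
\mathbb E_x\big[\sigma^2|u(y)|^2\big]&=\sigma^2|u|^2(x)+O(\sigma^3).
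\end{aligned}
$$

Because $Pb+u=Ps_\theta$, these three lines add up to $\mathbb E_x|v|^2+2\sigma^2F(x)+o(h)$. Summing over $k$, we obtain

$$\mathrm{Loss}^{(N)}(\theta)-\frac12\,\mathbb E_{\mathbb Q^{(N)}}\sum_{k=0}^{N-1}|v^{(k)}|^2=\sum_{k=0}^{N-1}h\,g^2(t_k)\,\mathbb E_{\mathbb Q^{(N)}}F(x^{(k)},t_{k+1})+o(1). \tag{A.1}$$

The sum on the right is the integral over $[0,T]$ of a step function that is bounded uniformly in $N$. By Lemma A.3 and the uniform continuity of $F$ and $g$, this step function tends to $g^2(t)\,\mathbb E_{\mathbb Q}F(X_t,t)$ at each $t\in(0,T)$. By dominated convergence, (A.1) tends to

$$\int_0^Tg^2(t)\,\mathbb E_{\mathbb Q}F(X_t,t)\,dt .$$

For $t>0$, put $S=\nabla_{\mathcal M}\log p$. Integrating by parts on $\mathcal M$ and completing the square, we find

$$
\begin{aligned}
\mathbb E_{\mathbb Q}F(X_t,t)&=\mathbb E_{\mathbb Q}\big[\tfrac12|Ps_\theta|^2-u\cdot S\big](X_t,t)\\
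&=\mathbb E_{\mathbb Q}\big[\tfrac12|Ps_\theta-S|^2+(Pb-\tfrac12S)\cdot S\big](X_t,t).
\end{aligned}
$$

The two brackets are equal pointwise, and their absolute value is at most $C(1+|S|)$. By (4.2), we may exchange the time integral and the expectation. This proves (4.3). $\square$

The first lemma is deterministic and does not involve the scheme.

**Lemma A.1.** *Let $x,y\in\mathcal M$ and $\delta=y-x$. For $f\in C^3(\mathcal M)$,*

$$f(y)-f(x)=\tfrac12\,\delta\cdot\big(\nabla_{\mathcal M}f(x)+\nabla_{\mathcal M}f(y)\big)+O\big(\|f\|_{C^3}|\delta|^3\big). \tag{A.2}$$

*Moreover,*

$$\delta=P(x)\delta+O(|\delta|^2),\qquad |P(y)\delta|^2=|P(x)\delta|^2+O(|\delta|^5). \tag{A.3}$$

**Proof.** Extend $f$ as in Section 2.1, and let $\varphi(\lambda)=f(x+\lambda\delta)$. The trapezoidal rule for $\int_0^1\varphi'$ gives

$$\big|\varphi(1)-\varphi(0)-\tfrac12\big(\varphi'(0)+\varphi'(1)\big)\big|\le\tfrac1{12}\max_{[0,1]}|\varphi'''| .$$

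In view of (2.1), this is (A.2).

Put $a=P(x)\delta$ and $a'=P(y)\delta$. Since $P$ is Lipschitz, $a'-a=O(|\delta|^2)$. The coordinate function $f(x)=x_i$ has $\nabla_{\mathcal M}f=Pe_i$, so (A.2) gives $2\delta-a-a'=O(|\delta|^3)$. Adding these two estimates proves the first part of (A.3). For the second part, note that $a\cdot\delta=|a|^2$ and $a'\cdot\delta=|a'|^2$. Hence

$$|a'|^2-|a|^2=(a'-a)\cdot(2\delta-a-a')=O(|\delta|^5).\qquad\square$$

The second lemma records the moments of one step.

**Lemma A.2.** *As $\sigma\to0$, we have $\mathbb E_xv=O(\sigma^2)$ and $\mathbb E_x|\delta|^m=O(\sigma^m)$ for each $m\ge1$. If $u$ is a $C^1$ tangent field on $\mathcal M\times J$, where $J$ is a compact time interval, then, with the time argument suppressed,*

$$
\begin{aligned}
\mathbb E_x[\delta\cdot u(x)]&=\sigma^2(Pb\cdot u)(x)+O(\sigma^3),\\
\mathbb E_x[\delta\cdot u(y)]&=\sigma^2\big(Pb\cdot u+\operatorname{div}_{\mathcal M}u\big)(x)+o(\sigma^2).
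\end{aligned}
\tag{A.4}
$$

**Proof.** For small $\sigma$, condition (3.3) shows that the solver succeeds whenever $|v|\le r/(2\sigma)$. The Gaussian tail beyond this radius contributes less than any power of $\sigma$ to the total mass and to each moment. Thus, after conditioning, each moment of $v$ stays bounded, and

$$\mathbb E_xv=O(\sigma^2),\qquad\mathbb E_x[vv^\top]=P(x)+O(\sigma^2).$$

The bounds on $\mathbb E_x|\delta|^m$ follow from $|\delta|\le K|w|\le C\sigma(1+|v|)$. The first line of (A.4) follows from (3.2), because $\delta\cdot u(x)=P(x)\delta\cdot u(x)$.

By (3.2) and (A.3), $\delta=\sigma v+O\big(\sigma^2(1+|v|)^2\big)$. Therefore $\mathbb E_x[\delta\delta^\top]=\sigma^2P(x)+O(\sigma^3)$. Since $Du$ is bounded and uniformly continuous, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$|u(y)-u(x)-Du(x)\delta|\le\varepsilon|\delta|+C_\varepsilon|\delta|^2 .$$

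As $\varepsilon$ is arbitrary, the moment bounds give

$$\mathbb E_x\big[\delta\cdot(u(y)-u(x))\big]=\operatorname{tr}\big(Du(x)\,\mathbb E_x[\delta\delta^\top]\big)+o(\sigma^2)=\sigma^2\operatorname{div}_{\mathcal M}u(x)+o(\sigma^2).$$

Adding this to the first line of (A.4) proves the second. $\square$

The last lemma identifies the limiting marginals of the forward process.

**Lemma A.3.** *Let $\sigma_k=\sqrt h\,g(t_k)$ and $t\in(0,T)$. Then $x^{(\lfloor t/h\rfloor)}$ converges in law to $X_t$ as $N\to\infty$.*

**Proof.** Let $f$ be smooth, and put $\psi(\cdot,\tau)=e^{\tau\mathcal L}f$. Apply (A.2) to $\psi(\cdot,\tau)$, and then (A.4) with $u=\nabla_{\mathcal M}\psi$. Uniformly for $\tau$ in a bounded interval, we obtain

$$\mathbb E_x\psi(y,\tau)=\psi(x,\tau)+\sigma^2\mathcal L\psi(x,\tau)+o(\sigma^2)=\psi(x,\tau+\sigma^2)+o(\sigma^2).$$

Use this for each of the $m=\lfloor t/h\rfloor$ steps, starting with the last. Since $\sum_{k<m}\sigma_k^2\to\tau(t)$,

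$$\mathbb E_{\mathbb Q^{(N)}}f(x^{(m)})=\mathbb E_{q_0}\psi\Big(x^{(0)},\sum_{k<m}\sigma_k^2\Big)+o(1)\longrightarrow\mathbb E_{\mathbb Q}\psi\big(X_0,\tau(t)\big)=\mathbb E_{\mathbb Q}f(X_t).$$

Smooth functions are dense in $C(\mathcal M)$, so the claim follows. $\square$
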